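# MINIMAX ESTIMATION OF THE NONPARAMETRIC FUNCTION IN HIGH-DIMENSIONAL PARTIALLY LINEAR MODELS UNDER A COMMUNICATION BUDGET

Claude

*Autonomous unpublished manuscript*

Each of $m$ machines holds $n$ observations from a partially linear model. The function $f$ and the covariate law are shared, while each machine has its own $s$-sparse vector of $p$ linear coefficients. We determine, up to powers of $\log p$, the minimax error for $f$, at a point or uniformly on any interval, over all interactive protocols using $B\ge mn$ bits. We assume a well-conditioned sub-Gaussian design, Hölder smoothness, a sparse projection of the nonparametric part on the covariates, $s^3\le n$, a polynomial bound on $m$, $p\ge(mn)^2$ and $\log p=n^{o(1)}$. The error caused by the linear part does not decrease until about $p/s$ bits have been exchanged. From there on, an estimator that samples nuisance coordinates at random is optimal. Uniform estimation can cost polynomially more bits than pointwise estimation, and one-shot protocols can cost polynomially more than interactive ones.

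*Key words and phrases.* Communication complexity, divide-and-conquer, heterogeneous data, minimax rates, splines.

## 1. Introduction

This paper asks how much communication is needed to keep a high-dimensional linear part from spoiling the estimation of a shared smooth function. Zhao, Cheng and Liu (2016) showed that averaging over $m$ subpopulations can match an oracle who sees all $N=mn$ observations and knows the linear coefficients. Their linear part has fixed dimension. Lian, Zhao and Lv (2019) treated sparse coefficients with possibly $p>N$. They observed that lasso bias passes into the spline fit and survives averaging, and they reduced it by a projection. Their machines send only spline coefficients, and their theorem restricts $m$. Similar restrictions occur for averaged debiased lasso estimators (Lee et al. (2017), Battey et al. (2018)). Iterative methods such as that of Jordan, Lee and Yang (2019) relax them for homogeneous data, but every machine then sends a $p$-vector.

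Is a restriction on $m$ a defect of averaging, or must any method pay for the dimension of the nuisance? If it must, what is the price? Known lower bounds do not settle this. Shamir (2014), Braverman et al. (2016) and Han, Özgür and Weissman (2018) study the detection or estimation of a sparse vector itself. Zhu and Lafferty (2018) and Szabó and van Zanten (2020) study functions without a nuisance. The bounds of Cai and Guo (2017) and Yu, Levine and Cheng (2019) concern centralized data.

Our main contribution is the minimax rate for every budget $B\ge N$. Let $f$ have smoothness $\alpha$, and let the conditional means of the covariates have smoothness $\alpha'$. Under assumptions (A1)–(A5), which include $s^3\le n$, $N^3\le n^{2\alpha+1}$ and $p\ge N^2$, the minimax supremum error on an interval $\mathcal I$ is, up to powers of $\log p$,

$$
r=N^{-\frac{\alpha}{2\alpha+1}}+\sup_{\nu\ge1}\min\Big\{\nu^{-\alpha},\ \tau\sqrt{\nu s/n},\ \tau^2\sqrt{\nu(s+\nu|\mathcal I|)},\ \tau\sqrt s\,\nu^{-\alpha'}\Big\},\qquad \tau^2=\frac{s\wedge(p/B)}{n}. \tag{1.1}
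$$

A single point is the case $|\mathcal I|=0$.

The usual analysis of a debiased estimator multiplies two nuisance errors. For $B\ge p$ and a single spline coefficient, this would give $s\tau^2$. Our estimator achieves $\sqrt s\,\tau^2$ by making one of the errors nearly mean zero. It draws on double selection (Belloni, Chernozhukov and Hansen (2014)), precision sampling (Andoni, Krauthgamer and Onak (2011)) and randomized telescoping (Rhee and Glynn (2015)).

The matching lower bound shows that no protocol can count weak hidden coordinates much more accurately than random sampling does. This is a statistical relative of the gap-Hamming and gap-majority theorems of Chakrabarti and Regev (2012), Woodruff and Zhang (2012) and Sawettamalya and Yu (2026). Here the counted variables are latent, and every machine carries information about each of them. We combine random pinning (Montanari (2008), Raghavendra and Tan (2012)) with a variance argument of the kind used for Gibbs point processes (Ginibre (1967), Dereudre and Flimmel (2024)).

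Section 2 gives the model and the estimator. Section 3 states and proves the bounds, Section 4 illustrates them, and Section 5 concludes. The lemmas are in the Appendix.

*Notation.* Put $L=\log p$. The norm $\|\cdot\|$ is Euclidean and $\|g\|_{\mathcal I}=\sup_{\mathcal I}|g|$. Positive constants $c,C$ depend only on $\alpha,\alpha'$ and the constant $C_0$ of Section 3. We write $a\lesssim b$ for $a\le CL^Cb$. For a tuning parameter, $a\approx b$ means $a=L^Cb$ with $C$ sufficiently large. Limits are taken as $n\to\infty$. An event holds *with high probability* (w.h.p.) if its complement has probability $O(p^{-a})$ for every fixed $a$.

## 2. High-dimensional partially linear model with a communication budget

Machine $j$ holds a set $\mathcal S_j$ of $n$ observations satisfying

$$
y_i=f(w_i)+x_i^{\mathrm T}\beta^{(j)}+\epsilon_i,\qquad i\in\mathcal S_j,\quad w_i\in[0,1],\quad x_i\in\mathbb R^p. \tag{2.1}
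$$

In a *$B$-bit protocol* the machines write at most $B$ bits in total on a common blackboard. The board and public randomness determine who writes next, and the writer may also use its own data. The number of rounds is unrestricted. The estimator is a function of the final transcript $\Pi$ and the public randomness. A protocol is *one-shot* if each machine writes a single message without reading the others.

Fix a closed interval $\mathcal I\subseteq[0,1]$. Let $K$ be the power of two in $[n^{1/3},2n^{1/3})$ and let $q=\lceil\alpha\vee\alpha'\rceil$. We use piecewise polynomials of degree less than $q$ on $K$ equal bins. Successive dyadic orthogonal complements give this space an $L_2[0,1]$-orthonormal basis $\mathcal B$, arranged in levels $\nu=1,2,4,\dots,K$ (Alpert (1993)). A function of level $\nu$ is bounded by $C\sqrt\nu$ and has support of length at most $2/\nu$. For $\nu>1$ it is orthogonal to polynomials of degree less than $q$. At any point, at most $C$ functions of a given level are nonzero. Let $\mathcal B_\nu$ consist of the functions of level $\nu$ whose support meets $\mathcal I$, and put $D_\nu=|\mathcal B_\nu|\le C(1+\nu|\mathcal I|)$.

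Write $\Phi(w)$ for the vector of basis functions, $u=(\Phi(w)^{\mathrm T},x^{\mathrm T})^{\mathrm T}$ and $A=E[uu^{\mathrm T}]$. Coordinates are indexed by $\mathcal B\cup\{1,\dots,p\}$. Let $\Phi^{\mathrm T}\theta_0$ be the $L_2(P_w)$ projection of $f$, and put

$$
b_0^{(j)}=(\theta_0,\beta^{(j)}),\qquad \varrho=E[u(f-\Phi^{\mathrm T}\theta_0)],\qquad \omega_\phi=A^{-1}e_\phi\quad(\phi\in\mathcal B).
$$

For fixed vectors $b^{(j)}$ with average $\bar b$, the average population score is

$$
\xi=\frac1m\sum_jE_j[u(y-u^{\mathrm T}b^{(j)})]=A(\bar b_0-\bar b)+\varrho .
$$

Hence, for every vector $\hat\omega$,

$$
\bar b_\phi+\hat\omega^{\mathrm T}\xi-\theta_{0\phi}=-(\omega_\phi-\hat\omega)^{\mathrm T}\xi+\omega_\phi^{\mathrm T}\varrho. \tag{2.2}
$$

Step 1 below makes $\omega_\phi-\hat\omega$ small. Steps 2–4 make the coordinates of $\xi$ nearly independent and centered.

Let $J_*$ be the largest power of two not exceeding $m\wedge(1\vee sB/p)$, and set

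$$
t=(nJ_*)^{-1/2},\qquad \tau_*=\sqrt s\,t .
$$

Then $p(J_*-1)/s\le B$. Define $H(x,\delta)=x\,1\{|x|>2\delta\}$. If $|x-\eta|\le\delta$, then

$$
|H(x,\delta)|\le2|\eta|,\qquad |H(x,\delta)-\eta|\le3\delta,\qquad |H(x,\delta)|\ge\tfrac23|\eta|\ \text{ if }|\eta|>3\delta. \tag{2.3}
$$

Each machine splits its sample into $\lceil L^2\rceil+4$ equal folds, discarding any remainder. Each step, and each iteration of Step 4, has its own fold. All auxiliary randomness is public.

*Step 1 (selection).* Let $\hat A_J$ be the sample Gram matrix of $u$ on machines $1,\dots,J$. We grow a set $F$ of coordinates, starting from $F=\mathcal B$. The machines post their Gram entries in $F\times F$. Thus $\hat\omega_\phi^F=((\hat A_m)_{FF})^{-1}e_\phi$, padded with zeros, is public.

A *search* is specified by a list of $D$ basis functions, a noise level $\sigma$ and an integer $J_0\le m$. Put $T=L^2(\sigma\sqrt{s/J_0}+\varepsilon_0)$, where $\varepsilon_0\approx K/\sqrt N$. A *trial* for $\phi$ draws independent standard exponential variables $W_k$, $k\notin F$, and sets

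$$
J_k=J_0\wedge\Big\lceil\frac{\sigma^2}{T^2W_k}\Big\rceil,\qquad \hat\eta_k=H\big((\hat A_{J_k}\hat\omega^F_\phi)_k,\ \sigma/\sqrt{J_k}\big).
$$

The trial succeeds if $\max_k\hat\eta_k^2/W_k>4T^2$, and a maximizer then joins $F$. Among the coordinates with $J_k=1$, machine 1 posts only its best one. After $\lceil L^2\rceil$ consecutive failures, the search moves to the next function on its list.

First run a search with list $\mathcal B$, $J_0=1$ and $\sigma\approx\sqrt{K/n}$. Then, for each level $\nu$, run one with list $\mathcal B_\nu$, $J_0=\lceil J_*/(s+D_\nu)\rceil$ and $\sigma\approx n^{-1/2}$. From now on $F$ is the final set and $\hat\omega_\phi=\hat\omega^F_\phi$.

*Step 2 (local fits).* Machine $j$ computes the Dantzig selector $\hat b^{(j)}$. This is a vector $b$ of least $\ell_1$ norm for which the local average of $u(y-u^{\mathrm T}b)$ has maximum norm at most $\lambda\approx n^{-1/2}$.

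*Step 3 (sampling).* Put the machines in random order. Let $G_J$ be the average of $u(y-u^{\mathrm T}\hat b^{(j)})$ over the first $J$ of them. For $k\in F$, set $\tilde\xi_k=G_{m,k}$. For $k\notin F$, put $H_{1,k}=0$ and $H_{J,k}=H(G_{J,k},\sigma'/\sqrt J)$ for $J\ge2$, where $\sigma'\approx n^{-1/2}$. Set

$$
\tilde\xi_k=\sum_{J=2,4,\dots,J_*}\frac{I_{J,k}}{\pi_J}\,(H_{J,k}-H_{J/2,k}),\qquad \pi_J=1\wedge\frac{J_*}{sJ},
$$

where the $I_{J,k}$ are independent Bernoulli$(\pi_J)$ variables. Only terms with $I_{J,k}=1$ require communication. If $\|\tilde\xi\|>V$, where $V\approx\sqrt{sK/n}$, replace $\tilde\xi$ by zero.

*Step 4 (inversion).* Starting from $v=0$, take $\lceil L^2\rceil$ proximal gradient steps, with a small constant step size, for

$$
\tfrac12v^{\mathrm T}Av-\tilde\xi^{\mathrm T}v+t\|v_{F^c}\|_1. \tag{2.4}
$$

In each iteration the first $J_1=\lceil L^CV^2J_*\rceil$ machines estimate $\tilde\xi-Av$ using their sample Gram matrix. A coordinate is *active* if it lies in $F\cup\operatorname{supp}(v)$ or its estimate exceeds $t/2$ in modulus. If $J_1=1$, that machine posts only the list of active coordinates. Active coordinates are updated with the gradient estimated from all machines. The other coordinates stay zero.

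*Step 5 (projection).* Put $b^{(j)}=\hat b^{(j)}+v$. Let $\hat\xi$ be the average of $u(y-u^{\mathrm T}b^{(j)})$ over all machines, and compute $\bar b_\phi+\hat\omega_\phi^{\mathrm T}\hat\xi$. This requires only the coordinates in $F$.

Repeat Steps 3–5 $\lceil L^2\rceil$ times, with the same folds and ordering but new indicators $I_{J,k}$. Let $\hat\theta_\phi$ be a median of the results. Finally, put

$$
e(\nu)=N^{-1/2}+\tau\min\big\{\sqrt{s/n},\ \tau\sqrt{s+\nu|\mathcal I|},\ \sqrt s\,\nu^{-\alpha'-1/2}\big\},
$$

$$
\check f=\sum_{\nu:\ \sqrt\nu\,e(\nu)\le\nu^{-\alpha}}\ \sum_{\phi\in\mathcal B_\nu}\hat\theta_\phi\,\phi .
$$

Posted numbers are clipped at $p^{10}$ and rounded to accuracy $p^{-10}$. Each costs $O(L)$ bits, and the rounding errors are absorbed in the deviation bounds below. The protocol stops and returns zero if $|F|$ exceeds $KL^2$ or if it would use more than $L^C(N+B)$ bits.

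## 3. Asymptotic properties

Fix $\alpha,\alpha'\ge1$ and $C_0\ge2$. Let $\mathcal P$ be the class of models (2.1) satisfying (A1)–(A4).

(A1) The observations are independent, and identically distributed within each machine. The law of $(w,x)$ is the same on all machines, and $w$ has a density between $1/C_0$ and $C_0$. The errors are centered, independent of $(w,x)$, and have sub-Gaussian norm at most $C_0$.

(A2) The $C^\alpha$ norm of $f$, and the $C^{\alpha'}$ norm of each $E[x_k|w=\cdot\,]$, are at most $C_0$.

(A3) For every unit vector $a$, the sub-Gaussian norm of $a^{\mathrm T}x$ is at most $C_0$ and $E[\operatorname{Var}(a^{\mathrm T}x|w)]\ge1/C_0$.

(A4) We have $\|\beta^{(j)}\|_0\le s$ for all $j$. There is a set $S$ with $|S|\le s$ that contains the support of $(E[xx^{\mathrm T}])^{-1}E[x|w]$ for every $w$.

The dimensions are restricted as follows.

(A5) $1\le s^3\le n$, $\ N^3\le n^{2\alpha+1}$, $\ p\ge N^2$ and $\log p=n^{o(1)}$.

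The second part of (A4) is the sparse projection condition of Lian, Zhao and Lv (2019), strengthened so that all spline coordinates share one support. We do not assume that $(E[xx^{\mathrm T}])^{-1}$ is sparse, and the $\beta^{(j)}$ may be unrelated. We often use the following consequences of (A5):

$$
s\le K,\qquad n\le K^3\le8n,\qquad K^{-\alpha-1/2}\le N^{-1/2},\qquad m^2s^5/p\le n^{-1/3}.
$$

**THEOREM 3.1.** *Assume (A5). For every $B\ge1$ and every $\mathcal I$, the protocol of Section 2 uses at most $L^C(N+B)$ bits, and*

$$
\inf_{\mathcal P}P\big(\|\check f-f\|_{\mathcal I}\le L^Cr\big)\to1 .
$$

PROOF. Lemmas 3–5 bound the communication in Steps 1–4, and Step 5 costs $\lesssim mK$ bits. So the protocol stops early with probability tending to zero.

Fix $\phi\in\mathcal B_\nu$ and put $g=\omega_\phi-\hat\omega_\phi$. By Lemma 3, $g$ is supported on $F\cup S$, and

$$
\|g\|\lesssim K^{-1/2}\wedge Kt,\qquad \|g\|_1\lesssim1. \tag{3.1}
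$$

Let $\xi^0$ be the average population score of the $\hat b^{(j)}$, and consider one repetition. Apply Lemma 4 with the inequalities of Chebyshev and Markov. With probability at least $3/4$ over the indicators, $\tilde\xi$ is not replaced by zero and

$$
|g^{\mathrm T}(\xi^0-\tilde\xi)|\lesssim\|g\|_1N^{-1/2}+\sqrt s\,t\|g\|+\tau_*\|g\| .
$$

The score in Step 5 is $\xi=(\xi^0-\tilde\xi)+(\tilde\xi-Av)$. Lemma 5 gives

$$
|g^{\mathrm T}(\tilde\xi-Av)|\lesssim\sqrt s\,t\|g\|+\|g\|\,V(V/t+K)N^{-1/2}.
$$

The last term is $\lesssim N^{-1/2}$, by (3.1) and $V\lesssim K^{-1/2}$.

Since $\|b^{(j)}-b_0^{(j)}\|\lesssim K^{-1/2}$, the residuals in Step 5 have sub-Gaussian norm $\lesssim1$. Lemma 2 therefore gives $|\hat\omega_\phi^{\mathrm T}(\hat\xi-\xi)|\lesssim N^{-1/2}$ w.h.p. By Lemma 1, $|\omega_\phi^{\mathrm T}\varrho|\le C\sqrt sK^{-\alpha-1}\le CN^{-1/2}$.

The indicators are independent across repetitions, so w.h.p. these bounds hold in more than half of them. By (2.2) and a union bound, simultaneously for all $\nu$ and $\phi\in\mathcal B_\nu$,

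$$
|\hat\theta_\phi-\theta_{0\phi}|\lesssim N^{-1/2}+\tau_*\|g\|\lesssim e(\nu).
$$

To check the last inequality, note that $\tau_*\le\sqrt2(\tau\vee\sqrt{s/N})$. If $\tau<\sqrt{s/N}$, use (3.1). Otherwise use Lemma 3 and $\tau_*K\le C$.

A retained level contributes $\lesssim\sqrt\nu\,e(\nu)$ to the error on $\mathcal I$. By Lemma 1, an omitted level contributes at most $C\nu^{-\alpha}$, and the approximation error is at most $CK^{-\alpha}$. There are $O(L)$ levels, and $\min\{\nu^{-\alpha},\sqrt\nu\,e(\nu)\}\le r$. □

The next theorem shows that the rate cannot be improved.

**THEOREM 3.2.** *Assume (A5). For all large $n$, every $B\ge1$, every $\mathcal I$ and every $B$-bit protocol with output $\hat f$,*

$$
\sup_{\mathcal P}P\big(\|\hat f-f\|_{\mathcal I}\ge L^{-C}r\big)\ge1/3 .
$$

**THEOREM 3.3.** *Assume (A5), and put $\tau_0=\tau\wedge n^{-1/2}$. For one-shot protocols, Theorem 3.2 also holds with $r$ replaced by*

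$$
\sup_{\nu\ge1}\min\big\{\nu^{-\alpha},\ \tau_0\sqrt{\nu/n},\ \tau_0\nu^{-\alpha'}\big\}.
$$

REMARK 1. Multiplying $B$ by a power of $L$ changes $r$ by at most a power of $L$. Theorems 3.1 and 3.2 therefore match for $B\ge N$, up to logarithmic factors in the budget and the error.

REMARK 2. The lower bounds use Gaussian errors and the same $\beta^{(j)}$ on all machines. Under (A1)–(A5), heterogeneity thus costs at most logarithmic factors.

PROOF OF THEOREM 3.2. The first term of (1.1) is the classical pointwise lower bound, valid even if $\beta^{(j)}=0$ is known and the data are pooled (Stone (1980)). For the second term it then suffices to treat each $\nu\le N^{1/(2\alpha+1)}\le n^{1/3}$.

*A submodel.* Let $\Psi$ be smooth and supported in $(-1/2,1/2)$, with $0\le\Psi\le1=\Psi(0)$. Take $D\le1+\lfloor\nu|\mathcal I|\rfloor$ points $w^{(d)}\in\mathcal I$ spaced $1/\nu$ apart. The functions $h_d(w)=\sqrt\nu\,\Psi(\nu(w-w^{(d)}))$ have disjoint supports. Let $w$ be uniform, $y^0\sim N(0,1)$ and $x^0\sim N(0,I_p)$, all independent. For $Z\subseteq\{1,\dots,p\}$ with indicator vector $1_Z$, put

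$$
x=x^0+1_Z\{a_1h_d(w)+a_2y^0\},\qquad y=y^0+\vartheta_0h_d(w), \tag{3.2}
$$

where $0\le a_1,a_2\le1/(L\sqrt n)$ and $a_1\le\nu^{-\alpha'-1/2}/L$. Perturbing both regressions on the same support is an idea used by Cai and Guo (2017).

Gaussian conditioning shows that (2.1) holds, with independent normal errors of variance $(1+a_2^2|Z|)^{-1}$ and

$$
\beta^{(j)}=\frac{a_21_Z}{1+a_2^2|Z|},\qquad f=\{\vartheta_0-\vartheta(|Z|)\}h_d,\qquad \vartheta(z)=\frac{a_1a_2z}{1+a_2^2z}.
$$

The matrix $E[xx^{\mathrm T}]$ is $I_p$ plus a multiple of $1_Z1_Z^{\mathrm T}$. Also $a_1\sqrt{s\nu}+a_2\sqrt s\to0$. So the model lies in $\mathcal P$ whenever $|Z|\le s$ and $|\vartheta_0-\vartheta(|Z|)|\le2\nu^{-\alpha-1/2}/L$.

The law of $(w,y^0)$ does not depend on $(d,Z)$. Condition on all these variables and on the public randomness. The columns $X_{jk}\in\mathbb R^n$ of the local designs are then independent. Their law is $N(v_{jd},I_n)$ for $k\in Z$ and $N(0,I_n)$ otherwise, where

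$$
v_{jd}=\big(a_1h_d(w_i)+a_2y_i^0\big)_{i\in\mathcal S_j}.
$$

W.h.p., $\sum_{\mathcal S_j}h_d(w_i)^2\le2n$ and $\sum_{\mathcal S_j}(y_i^0)^2\le2n$ for all $j,d$. On this event $\|v_{jd}\|\le C/L$. Since the $h_d$ have disjoint supports, the matrix with columns $v_{j1},\dots,v_{jD}$ has squared operator norm at most $Cn(a_1^2+Da_2^2)$.

Condition each column law on the convex set $\{z:\max_d|v_{jd}^{\mathrm T}z|\le1/2\}$, and call the resulting laws $P_j^0$ and $P_j^d$. This changes the joint law by $o(1)$ in total variation. The ratios $\Lambda_j^d=dP_j^d/dP_j^0$ lie in $[1/2,2]$.

We use a standard transport inequality. If $P$ is a standard Gaussian law conditioned on a convex set and $g$ is 1-Lipschitz on that set, then $|\int g\,d\mu-\int g\,dP|\le\sqrt{2\,\mathrm{KL}(\mu\|P)}$ for all $\mu$ (Ledoux (2001), Chapters 5 and 6). Apply it to linear combinations of the $\Lambda_j^d$, whose gradients are $\Lambda^d_jv_{jd}$. This gives condition (A.2) of the Appendix with

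$$
\chi=Cn(a_1^2/D+a_2^2).
$$

*A hidden location.* Take $D=1+\lfloor\nu|\mathcal I|\rfloor$, $\vartheta_0=0$ and

$$
a_2=\frac{\tau}{L\sqrt s},\qquad a_1=\frac1L\min\Big\{n^{-1/2},\ \tau\sqrt{D/s},\ \nu^{-\alpha'-1/2},\ \frac{\nu^{-\alpha-1/2}}{sa_2}\Big\}.
$$

Since $n\tau^2\le p/B$, we have $s\chi B/p\le C/L^2$. By Lemma 8, the transcript cannot distinguish $Z=\emptyset$ from a random $d$ with a random set $Z$ of size $s$. In the first case $f=0$, and in the second $\|f\|_{\mathcal I}\ge\sqrt\nu\,sa_1a_2/2$. So, with worst-case probability at least $1/2-o(1)$, the error is at least

$$
cL^{-2}\min\big\{\nu^{-\alpha},\ \tau\sqrt{\nu s/n},\ \tau^2\sqrt{\nu D},\ \tau\sqrt s\,\nu^{-\alpha'}\big\}. \tag{3.3}
$$

*A hidden count.* Suppose that $s\ge L^3$. Take $D=1$, $\vartheta_0=\vartheta(s/4)$ and

$$
\Delta=\min\Big\{\frac sL,\ \sqrt{Ls}\,\frac{\tau}{\tau_0}\Big\},\qquad a_2=\frac{\tau_0}L,\qquad a_1=\frac1L\min\Big\{\tau_0,\ \nu^{-\alpha'-1/2},\ \frac{\nu^{-\alpha-1/2}}{\Delta a_2}\Big\}.
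$$

Since $1\le\tau/\tau_0\le\sqrt s$, we have $\Delta\ge\sqrt{Ls}$ and $\Delta\ge\sqrt s\,\tau/(L\tau_0)$. Include each coordinate in $Z$ independently with probability $\zeta/p$, and compare $\zeta=s/4$ with $\zeta=s/4+\Delta$. Here $\chi B/p\le C\tau_0^2/(L\tau)^2$. By Lemma 7, the two transcript laws are within $CL^{-1/2}$ in total variation.

Under either prior, $\big||Z|-\zeta\big|\le\Delta/4$ with probability tending to one. On these events the model lies in $\mathcal P$, and the two ranges of values of $f(w^{(1)})$ are separated by $c\sqrt\nu\,a_1a_2\Delta$. This gives (3.3) with $s$ in place of $D$ and $L^{-3}$ in place of $L^{-2}$. If $s<L^3$, the same bound follows from (3.3) itself, with a further factor $L^{-3/2}$. Finally, $s+\nu|\mathcal I|\le2\max\{s,1+\lfloor\nu|\mathcal I|\rfloor\}$. □

PROOF OF THEOREM 3.3. We may assume $\nu\le n^{1/3}$ and $B\le p^2$, since otherwise the classical bound is larger. Use (3.2) with $D=1$, $\vartheta_0=0$ and $Z=\{k\}$ for a uniform $k$. Compare $a_2=0$ with $a_2=\tau_0/L$, taking in both cases

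$$
a_1=L^{-1}\min\{n^{-1/2},\ \nu^{-\alpha'-1/2},\ \nu^{-\alpha-1/2}/\tau_0\}.
$$

Condition as before, and let $v_j,v_j'$ be the two means of column $k$. Truncate the column laws to the set where $|v_j^{\mathrm T}z|\le1/2$ and $|(v_j'-v_j)^{\mathrm T}z|\le L^{3/4}\|v_j'-v_j\|$. This again costs $o(1)$ in total variation. The two likelihood ratios relative to the truncated $N(0,I_n)$ lie in $[1/2,2]$. They differ by at most $\delta=C\sqrt n\,\tau_0L^{-1/4}$.

Let $r_{jk},r'_{jk}$ be their conditional expectations under $Z=\emptyset$, given the message $\Pi_j$. These are the densities of the two laws of $\Pi_j$. Both ratios have mean one, so Pinsker's inequality bounds the divergence between these laws by

$$
2E_\emptyset(r_{jk}-r'_{jk})^2\le C\delta^2\,\mathsf I(X_{jk};\Pi_j),
$$

where $\mathsf I$ denotes mutual information under $Z=\emptyset$. The messages are independent, so divergences add over $j$. Independence of the columns gives $\sum_{j,k}\mathsf I(X_{jk};\Pi_j)\le B$. The divergence averaged over $k$ is therefore at most $C\delta^2B/p\to0$. The two values of $f(w^{(1)})$ differ by at least $c\sqrt\nu\,a_1\tau_0/L$. □

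## 4. Illustration

Assume (A1)–(A5) with $\alpha'=\alpha$, and put $\gamma=\alpha/(2\alpha+1)$. All orders in this section ignore powers of $L$. At a single point, the error is the oracle rate $N^{-\gamma}$ plus the following term.

| Budget | Error caused by the linear part |
|---|---|
| $N\le B\le p/s$ | $s\,n^{-1/2-\gamma}$ |
| $p/s\le B\le p$ | $\sqrt{sp/B}\;n^{-1/2-\gamma}$ |
| $B\ge p$ | $\sqrt s\,\{p/(nB)\}^{1/2+\gamma}$ |

Put $m_0=(n/s^2)^{1+1/(2\alpha)}$. For $m\le m_0$, the oracle rate is attained with $N$ bits. For $m\ge n^{\varepsilon}m_0$ with fixed $\varepsilon>0$, the necessary and sufficient number of bits is

$$
p\min\big\{\kappa,\ \kappa^{(2\alpha+1)/(4\alpha+1)}\big\},\qquad \kappa=s\,m^{2\gamma}/n .
$$

This range is compatible with (A5) for every $\alpha\ge2$, for suitable $s$ and $\varepsilon$. The cost thus jumps from at most $N$ to at least $p/s$ as $m$ passes $m_0$. By comparison, the sufficient condition in Remark 1 of Lian, Zhao and Lv (2019) amounts to $m\ll n/(s^4N^{4/(2\alpha+1)})$.

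On $\mathcal I=[0,1]$, the second term of (1.1) has order

$$
\tau\sqrt s\,\min\big\{n^{-\gamma},\ \tau^{2\gamma}+(\tau^2/s)^{\alpha/(2\alpha+2)}\big\}.
$$

For example, let $\alpha=4$, $s=1$ and $m=n^2$. The oracle rate costs $pn^{7/17}$ bits at a point and $pn^{13/27}$ bits uniformly. By Theorem 3.3, a one-shot protocol needs at least $pn^{7/9}$ bits even at a point. Sending one $p$-vector from each machine uses $pn^2$ bits.

## 5. Conclusion

Under (A1)–(A5), we have found how the effect of a sparse linear part on the shared function depends on communication. A restriction on the number of machines is unavoidable for protocols using substantially fewer than $p/s$ bits, and (1.1) gives the price of removing it.

The results concern rates up to logarithms, and we do not derive a limiting distribution. The protocol uses $s,\alpha,\alpha'$ and $C_0$. We have no matching upper bound for one-shot protocols. The ranges $s>n^{1/3}$ and $p<N^2$, and dense projections in (A4), are not covered.

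## APPENDIX: LEMMAS

Lemmas 1–5 assume (A1)–(A5). For $F\supseteq\mathcal B$, let $\omega^F_\phi=(A_{FF})^{-1}e_\phi$, padded with zeros, and let $g^F_\phi=\omega_\phi-\omega^F_\phi$.

**LEMMA 1.** *The eigenvalues of $A$ lie in $[c,C]$. Moreover, $\|f-\Phi^{\mathrm T}\theta_0\|_\infty+\|\varrho\|\le CK^{-\alpha}$ and $\|\varrho\|_\infty\le CK^{-\alpha-1}$. If $\phi$ has level $\nu$, then $|\theta_{0\phi}|\le C\nu^{-\alpha-1/2}$ and $\omega_\phi$ is supported on $\mathcal B\cup S$. For $F'\supseteq F$,*

$$
\|g_\phi^{F'}\|\le C\|g_\phi^F\|,\qquad \|g^F_\phi\|\le C\|(Ag^F_\phi)_{S\setminus F}\|,\qquad \|g_\phi^F\|\le C\sqrt s\,\nu^{-\alpha'-1/2}.
$$

PROOF. By (A3), the $L_2$ norm of $\theta^{\mathrm T}\Phi+a^{\mathrm T}x$ is at least $c\|a\|$. It also lies between $c\|\theta\|-C\|a\|$ and $C(\|\theta\|+\|a\|)$. This gives the eigenvalue bounds.

The spline projection acts bin by bin and is bounded in supremum norm. Taylor's theorem then gives the approximation bound. The vanishing moments and $\int|\phi|\le C\nu^{-1/2}$ give the bound on $\theta_{0\phi}$. Both bounds also hold for $E[x_k|w]$, with $\alpha'$ in place of $\alpha$. Since $f-\Phi^{\mathrm T}\theta_0$ is orthogonal to the spline space, $\varrho_{\mathcal B}=0$ and $|\varrho_k|\le CK^{-\alpha-\alpha'}$. The Cauchy–Schwarz inequality bounds $\|\varrho\|$.

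The covariate rows of $A\omega_\phi=e_\phi$ show that the covariate part of $\omega_\phi$ is $-(E[xx^{\mathrm T}])^{-1}E[x\,\Phi^{\mathrm T}](\omega_\phi)_{\mathcal B}$. By (A4), it is supported on $S$.

The vector $\omega_\phi^F$ is the $A$-orthogonal projection of $\omega_\phi$ on the vectors supported on $F$. This gives the first displayed inequality. It also shows that $Ag^F_\phi$ vanishes on $F$, so $c\|g_\phi^F\|^2\le\|g_\phi^F\|\,\|(Ag_\phi^F)_{S\setminus F}\|$, which is the second. Finally, $-(Ag^{\mathcal B}_\phi)_k$ is the $\phi$-coefficient of the projection of $E[x_k|w]$. The third inequality now follows from the first two. □

**LEMMA 2.** *Fix a unit vector $a$ and a set of $n'\ge K$ observations. Let $z_i$ be a function of observation $i$ with sub-Gaussian norm at most $\sigma$. W.h.p., the average of $z_i\,a^{\mathrm T}u_i$ differs from its mean by $\lesssim\sigma/\sqrt{n'}$. The sample Gram matrix $\hat A$ satisfies, w.h.p., $|(\hat A-A)_{kl}|\lesssim1/\sqrt{n'}$ outside $\mathcal B\times\mathcal B$ and $\|(\hat A-A)_{\mathcal B\mathcal B}\|_{\mathrm{op}}\lesssim\sqrt{K/n'}$.*

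PROOF. The variable $a^{\mathrm T}u$ has bounded second moment and sub-Gaussian norm at most $C\sqrt K$. Truncate each factor at $L$ times its bound in sub-Gaussian norm. W.h.p. this changes no term, and its effect on the mean is negligible. The truncated product has variance $\lesssim\sigma^2$ and modulus $\lesssim\sigma\sqrt K$, so Bernstein's inequality applies.

Taking $z=x_k$ gives the entrywise bound. For the last bound, change to an orthonormal basis of functions supported on single bins. The spline block becomes block diagonal with blocks of size $q$, and the first claim applies with $\sigma=C\sqrt K$. □

**LEMMA 3.** *With probability tending to one, Step 1 uses $\lesssim N+B$ bits and ends with $|F|\le KL^2$, and for all $\nu$ and $\phi\in\mathcal B_\nu$,*

$$
\|\omega_\phi-\hat\omega_\phi\|\lesssim\min\big\{\sqrt{s/n},\ \tau_*\sqrt{s+D_\nu},\ \sqrt s\,\nu^{-\alpha'-1/2}\big\}+K/\sqrt N .
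$$

PROOF. Apply Lemma 2 to the Gram entries and to the fixed vectors $\omega_\phi$. W.h.p., simultaneously for all $\phi$, $J$, $|F|\le KL^2$ and $k\notin F$,

$$
\|\hat\omega_\phi^F-\omega_\phi^F\|\le\varepsilon_0,\qquad |((\hat A_J-A)\hat\omega^F_\phi)_k|\lesssim\frac{1+\|\omega_\phi-\hat\omega_\phi^F\|_1}{\sqrt{nJ}} . \tag{A.1}
$$

Fix such data. Consider a search in which the second error is always at most $\sigma/\sqrt J$.

At the start of a trial, put $\eta=(A\hat\omega_\phi^F)_{F^c}$ and $S_+=\{k\in S\setminus F:|\eta_k|>3\sigma/\sqrt{J_0}\}$. Let $a=\|\eta_{S_+}\|^2$ and $b=\|\eta\|^2$. The vector $\eta$ is within $C\varepsilon_0$ of $-(Ag_\phi^F)_{F^c}$. Lemma 1 therefore gives

$$
b+\|g_\phi^F\|^2\le C(a+T^2/L^4).
$$

For any index set $\mathcal K$, the variable $\max_{\mathcal K}\eta_k^2/W_k$ has the law of $\|\eta_{\mathcal K}\|^2/W$, with $W$ standard exponential. By (2.3), the trial succeeds with probability at most $b/(T^2\vee b)$.

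Call a trial *good* if it adds a member of $S$. Suppose that the maximum over $S_+$ exceeds $9(T^2\vee b)$ and that the maximum over the other coordinates is at most $b$. Since $\sigma/\sqrt{J_k}\le(\sigma/\sqrt{J_0})\vee T\sqrt{W_k}$, (2.3) shows that the trial is good. The two maxima are independent, so

$$
P(\text{good})\ge\frac{c\,a}{T^2\vee b},\qquad P(\text{success})\le C\,P(\text{good})+CL^{-4}.
$$

If $\|g_\phi^F\|\ge T$, the first probability is at least $c$. So w.h.p. the search leaves $\phi$ only when $\|g^F_\phi\|<T$.

Let $Y$ be the number of successes in the search. It is at most $p$. There are at most $s$ good trials and at most $\lceil L^2\rceil(Y+D)$ trials. Summing conditional probabilities gives $EY\le Cs+CL^{-2}(EY+D)$, whence $EY\le C(s+D)$. Summing over searches gives $E|F|\le CKL$. Thus $|F|$ exceeds $KL^2$ with probability $O(1/L)$.

In the first search, the noise level is valid by (A.1), because $\|\omega_\phi-\hat\omega^F_\phi\|_1\lesssim\sqrt K$. That search yields $\|g_\phi^F\|\lesssim\sqrt{sK/n}+K/\sqrt N\lesssim K^{-1/2}$ for every $\phi$. By Lemma 1, $\|\omega_\phi-\hat\omega^F_\phi\|_1\lesssim1$ from then on, so the later noise levels are also valid. The values of $T$ in the later searches, together with Lemma 1, give the stated error bound.

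The Gram entries cost $\lesssim mK^2\lesssim N$ bits. Integration over $W_k$ gives $E[J_k1\{J_k\ge2\}]\le C(\sigma^2/T^2)\log J_0\lesssim(J_0-1)/s$. The trials of a search therefore have expected cost $\lesssim(s+D)\{1+p(J_0-1)/s\}$. Since $(s+D)(J_0-1)\le J_*-1$, Markov's inequality completes the proof. □

**LEMMA 4.** *Let $\xi^0$ be the average population score of the $\hat b^{(j)}$, and consider $\tilde\xi$ before any replacement by zero. W.h.p., $\|\hat b^{(j)}-b^{(j)}_0\|\lesssim\sqrt{K/n}$ for all $j$, and $|\tilde\xi_k-\xi^0_k|\lesssim N^{-1/2}$ for $k\in F$. On the same event, conditionally on everything except the indicators, the $\tilde\xi_k$ with $k\notin F$ are independent, and*

$$
|E\tilde\xi_k-\xi_k^0|\lesssim t,\qquad \operatorname{Var}\tilde\xi_k\lesssim\tau_*^2,\qquad E\|\tilde\xi\|^2\lesssim sK/n .
$$

*The expected cost of Step 3 is $\lesssim N+B$ bits.*

PROOF. By Lemmas 1 and 2, $b_0^{(j)}$ is feasible in Step 2 w.h.p. It has at most $CK$ nonzero entries. Hence $d=b_0^{(j)}-\hat b^{(j)}$ satisfies $\|d\|_1\le C\sqrt K\|d\|$ and $\|\hat Ad\|_\infty\le2\lambda$, where $\hat A$ is the local Gram matrix. Lemma 2 then gives

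$$
c\|d\|^2\le d^{\mathrm T}\hat Ad\le2\lambda\|d\|_1 .
$$

Thus $\|d\|\lesssim\sqrt{K/n}$ and $\|d\|_1\le1$. Consequently $\|\xi^0\|\lesssim\sqrt{K/n}$, and every covariate coordinate of the local score $Ad+\varrho$ is $\lesssim n^{-1/2}$ in modulus.

The residuals have bounded sub-Gaussian norm, so Lemma 2 proves the claim for $k\in F$. Combine Lemma 2 with Hoeffding's inequality for sampling machines without replacement. W.h.p., for all $J$ and $k\notin F$, we get $|G_{J,k}-\xi^0_k|\le\sigma'/\sqrt J$ and $|\xi^0_k|\le\sigma'$. By (2.3),

$$
|H_{J,k}-\xi_k^0|\le3\sigma'/\sqrt J,\qquad |H_{J,k}|\le2|\xi^0_k| .
$$

Now $E\tilde\xi_k=H_{J_*,k}$ and $\operatorname{Var}\tilde\xi_k=\sum_J(\pi_J^{-1}-1)(H_{J,k}-H_{J/2,k})^2$. Since $\pi_J^{-1}-1\le sJ/J_*\le s$, the variance is $\lesssim\tau_*^2$ and also $\lesssim s(\xi_k^0)^2$. The three moment bounds follow. The expected number of posted values is at most $m|F|+p(J_*/s)\log_2J_*\lesssim N+B$. □

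**LEMMA 5.** *W.h.p., Step 4 uses $\lesssim N+B$ bits, and its output satisfies $\|v\|\le CV$ and $\tilde\xi-Av=\delta+\delta'$, where*

$$
\delta_F=0,\qquad \|\delta\|_\infty\le t,\qquad \|\delta'\|\lesssim V(V/t+K)/\sqrt N .
$$

PROOF. Let $v^*$ minimize (2.4). Comparison with zero gives $\|v^*\|\le CV$. The optimality conditions show that $\delta=\tilde\xi-Av^*$ has the stated properties. By Lemma 1, the exact proximal gradient map is a contraction with factor $1-c$, and its fixed point is $v^*$.

Suppose that the current iterate has norm at most $CV$. By Lemma 2, the screening estimates outside $F$ are accurate to $t/4$. The exact map would therefore also leave the inactive coordinates at zero. A newly active coordinate has $|(\tilde\xi-Av)_k|>t/4$, so at most $CV^2/t^2$ coordinates are added per iteration.

The pooled gradient error is $\lesssim V/\sqrt N$ on each covariate coordinate and $\lesssim V\sqrt{K/N}$ on each spline coordinate. The update thus differs from the exact one by $\lesssim V(V/t+K)/\sqrt N$. This is $o(V)$, since $t\ge N^{-1/2}$ and $V+K/\sqrt N\lesssim n^{-1/6}$. Contraction maintains the norm bound and gives the claim with $\delta'=A(v^*-v)$.

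We have $V^2\lesssim s^{-1}\wedge n^{-1/3}$. Hence $J_1\le J_*$, and $J_1\ge2$ implies $pJ_1\lesssim p(J_*-1)/s\le B$. The active coordinates cost $\lesssim m(K+V^2/t^2)\lesssim N+NJ_*/s\lesssim N+B$ bits. □

The remaining lemmas concern a general experiment. For $j\le m$, let $P_j^0,P_j^1,\dots,P_j^D$ be laws such that $\Lambda_j^d=dP_j^d/dP_j^0\in[1/2,2]$ and

$$
\frac1D\sum_{d=1}^D\Big(\int\Lambda_j^d\,d\mu-1\Big)^2\le\chi\,\mathrm{KL}(\mu\|P_j^0)\quad\text{for all laws }\mu. \tag{A.2}
$$

Under $P_{d,Z}$, the variables $X_{jk}$, $j\le m$, $k\le p$, are independent. Their law is $P_j^d$ if $k\in Z$ and $P_j^0$ otherwise. Machine $j$ holds $(X_{jk})_k$, and $\Pi$ is the transcript of a deterministic $B$-bit protocol. Write $\Lambda_{jk}=\Lambda_j^d(X_{jk})$.

Fix an integer $M\ge1$. Independently of everything else, draw $U$ uniformly from $\{0,\dots,M-1\}$ and draw independent uniform coordinates $k_1,k_2,\dots$. The coordinates in $I=\{k_1,\dots,k_U\}$ are *pinned*. Let $\mathcal F$ be generated by $\Pi$, $U$, $k_1,\dots,k_U$ and all $X_{jk}$ with $k\in I$.

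Let $Q(Z)$ be the conditional probability under $P_{d,Z}$ of the observed transcript, given the pinned coordinates and their data. It is positive and depends on $Z$ only through $Z\setminus I$. For $k\notin Z$ and $l\in Z$, put

$$
r_k(Z)=\frac{Q(Z\cup\{k\})}{Q(Z)},\qquad \Gamma_{kl}(Z)=\log\frac{r_k(Z)}{r_k(Z\setminus\{l\})}.
$$

Finally, let $\psi(x)=e^x-1-x$.

**LEMMA 6.** (i) *If $D=1$ or $Z=\emptyset$, then $D^{-1}\sum_d\sum_{k\notin Z}E_{d,Z}\,\psi(\log r_k(Z))\le2\chi B$.*

(ii) *For all $d$, $Z$ and $l\in Z$, we have $p^{-1}\sum_{k\notin Z}E_{d,Z}|\Gamma_{kl}(Z)|\le Cm/\sqrt M$.*

PROOF. The inputs that produce a given transcript form a product set over machines. Thus $Q(Z)$ is a product over machines, and for $k\notin Z\cup I$,

$$
r_k(Z)=\prod_jr_{jk},\qquad r_{jk}=E_{d,Z}[\Lambda_{jk}|\mathcal F]\in[1/2,2]. \tag{A.3}
$$

(i) Pinned coordinates contribute zero, so condition on them and their data. Both $r_k$ and the $r_{jk}$ have mean one. Hence

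$$
E\psi(\log r_k)=-E\log r_k=\sum_jE\psi(\log r_{jk})\le2\sum_jE(r_{jk}-1)^2 .
$$

Apply (A.2) to the conditional law of $X_{jk}$ given $\mathcal F$, which does not depend on $d$ in either case. The average over $d$ is at most $2\chi\sum_j\mathsf I(X_{jk};\Pi)$. By independence, these informations sum over $(j,k)$ to at most the entropy of $\Pi$, which is at most $B$.

(ii) If $k$ or $l$ is pinned, then $\Gamma_{kl}=0$. Otherwise the product structure gives, with expectations under $P_{d,Z}$,

$$
\Gamma_{kl}=\sum_j\log\frac{E[\Lambda_{jk}|\mathcal F]\,E[\Lambda_{jl}^{-1}|\mathcal F]}{E[\Lambda_{jk}\Lambda_{jl}^{-1}|\mathcal F]},\qquad |\Gamma_{kl}|\le4\sum_j\big|\operatorname{Cov}(\Lambda_{jk},\Lambda_{jl}^{-1}|\mathcal F)\big| .
$$

Let $\mathcal F_i$ be generated by $\Pi$, the coordinates $k_1,\dots,k_i$ and their data. Then $Y_i=E[\Lambda_{jl}^{-1}|\mathcal F_i]$ is a martingale with values in $[1/2,2]$. Since $k_{i+1}$ is independent of the data,

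$$
\operatorname{Cov}(\Lambda_{jk},\Lambda_{jl}^{-1}|\mathcal F_i)=E[\Lambda_{jk}(Y_{i+1}-Y_i)\,|\,\mathcal F_i,\ k_{i+1}=k].
$$

Average the modulus over $k$ and over $i<M$. The result has expectation at most $2M^{-1}\sum_iE|Y_{i+1}-Y_i|$. This is at most $C/\sqrt M$, because $\sum_iE(Y_{i+1}-Y_i)^2\le4$. □

**LEMMA 7 (counting).** *Let $D=1$. Let $Z$ contain each coordinate independently with probability $\rho=\zeta/p\le1/2$. For every $M$,*

$$
\operatorname{Var}\big(E[\,|Z|\mid\Pi\,]\big)\le C\Big\{\frac{\zeta(M+\zeta+\chi B)}p+\frac{\zeta^2m}{\sqrt M}\Big\}. \tag{A.4}
$$

*If $p\ge m^2s^5$, the transcript laws for $\zeta,\zeta'\in[s/4,s/2]$ are within $C|\zeta-\zeta'|\,s^{-1}(1+s\chi B/p)^{1/2}$ in total variation.*

PROOF. Write $Z_k=1\{k\in Z\}$, $r_k=r_k(Z\setminus\{k\})$ and $o=\rho/(1-\rho)$. Put $Y_k=0$ for $k\in I$, and otherwise

$$
Y_k=Z_k\min(1,2/r_k)-o\,(1-Z_k)\min(r_k,2).
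$$

For $k\notin I$, the conditional odds of $Z_k=1$, given $\mathcal F$ and the other indicators, equal $or_k$. So $Y_k$ has conditional mean zero. With $Y=\sum_kY_k$, it follows that $E[Y|\Pi]=0$ and $E[|Z|Y_k]=E[Z_kY_k]$. Also $EY_k^2\le E[Z_kY_k]+8\rho^2$. Therefore

$$
\operatorname{Var}\big(E[\,|Z|\mid\Pi\,]\big)\le E(|Z|-\zeta-Y)^2\le\sum_kE[Z_k(1-Y_k)]+8p\rho^2+\sum_{k\ne l}E[Y_kY_l]. \tag{A.5}
$$

Pinned coordinates contribute at most $\rho M$ to the first sum. For the others, change measure from $Z_k=1$ to $Z_k=0$. They contribute $o\sum_kE[(1-Z_k)(r_k-2)_+]$. Since $(r-2)_+\le2\psi(\log r)$, Lemma 6(i) bounds this by $8\rho\chi B$.

For the last sum, fix the pinned data, the transcript, two unpinned coordinates $k\neq l$ and all other indicators. Let $Q_{ii'}$ be the value of $Q$ at $(Z_k,Z_l)=(i,i')$. Put $e^\Gamma=Q_{11}Q_{00}/(Q_{10}Q_{01})$ and

$$
a_0=\frac{Q_{10}}{Q_{00}}\wedge2,\qquad a_1=\frac{Q_{11}}{Q_{01}}\wedge2,\qquad b_0=\frac{Q_{01}}{Q_{00}}\wedge2,\qquad b_1=\frac{Q_{11}}{Q_{10}}\wedge2 .
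$$

Sum $Y_kY_l$ over the four states, weighting each by its prior probability times $Q_{ii'}$. The result is

$$
\rho^2\big\{Q_{00}b_0(a_0-a_1)+Q_{00}b_1(e^{-\Gamma}a_1-a_0)\big\}.
$$

The first term in braces is at most $2|\Gamma|Q_{01}$, since $|a_0-a_1|\le2|\Gamma|$ and $Q_{00}b_0\le Q_{01}$. The second is nonpositive if $\Gamma\ge0$. If $\Gamma<0$, then $a_0\ge a_1$, so it is at most

$$
Q_{00}e^{-\Gamma}b_1\,a_1(1-e^\Gamma)\le2|\Gamma|Q_{01}.
$$

Thus $E[Y_kY_l]\le4\rho^2E[\,|\Gamma_{kl}(Z)|\mid Z_k=0,Z_l=1]$. By Lemma 6(ii),

$$
\sum_{k\ne l}E[Y_kY_l]\le4o\,E\sum_{l\in Z}\sum_{k\notin Z}|\Gamma_{kl}(Z)|\le C\zeta^2m/\sqrt M .
$$

Substitution in (A.5) proves (A.4).

The score of the transcript for the parameter $\zeta$ is $(E[\,|Z|\mid\Pi\,]-\zeta)/\{\zeta(1-\rho)\}$. Take $M=\lceil p/s\rceil$. Then (A.4) bounds the Fisher information on $[s/4,s/2]$ by $C(1+s\chi B/p)/s^2$. Integrating its square root bounds the total variation distance. □

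**LEMMA 8 (detection).** *Suppose that $s\chi B/p\to0$ and $m^2s^5/p\to0$. Let $d$ be uniform, and let $Z$ be an independent uniform set of size $s$. The total variation distance between the resulting transcript law and the law under $Z=\emptyset$ tends to zero, uniformly over protocols.*

PROOF. Put $\varepsilon=(m^2s^5/p)^{1/2}$ and $M=\lceil\varepsilon p/s\rceil$. Draw independent uniform coordinates $l_1,\dots,l_s$. With probability tending to one they are distinct and unpinned; call this event $\mathcal A$. Put $Z^i=\{l_1,\dots,l_i\}$ and $R_i=Q(Z^i)/Q(\emptyset)$. On $\mathcal A$, the ratio $R_i$ is the density of $P_{d,Z^i}$ relative to $P_\emptyset$ on $\mathcal F$. It therefore suffices to show that $R_s\to1$ in probability when the data follow $P_\emptyset$.

Write $\lambda_i=\log r_{l_i}(\emptyset)$. On $\mathcal A$, telescoping gives

$$
\log R_i=\sum_{a\le i}\lambda_a+\sum_{a<b\le i}\Gamma_{l_bl_a}(Z^a). \tag{A.6}
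$$

Given $(d,\mathcal F)$, the $\lambda_a$ are independent and identically distributed, with mean $\bar\lambda=p^{-1}\sum_k\log r_k(\emptyset)$. By Lemma 6(i), $\delta=E\psi(\lambda_1)\le2\chi B/p$. By (A.3),

$$
p\bar\lambda=E_\emptyset\Big[\sum_j\sum_{k\notin I}(\Lambda_{jk}-1)\,\Big|\,\mathcal F,d\Big]-\sum_j\sum_{k\notin I}\psi(\log r_{jk}).
$$

Hence $E|\bar\lambda|\le\sqrt{m/p}+\delta$. Now $\psi(x)\ge(x^2\wedge|x|)/3$. Split each $\lambda_a$ at modulus one, and apply Doob's inequality to the centered bounded parts. This gives

$$
E\max_{i\le s}\Big|\sum_{a\le i}\lambda_a\Big|\le C\big(\sqrt{s\delta}+s\delta+s\sqrt{m/p}\big)\to0 .
$$

On $\mathcal A\cap\{R_a\ge1/2\}$, the law $P_\emptyset$ restricted to $\mathcal F$ is at most $2P_{d,Z^a}$. Lemma 6(ii) therefore gives

$$
E\Big[1_{\mathcal A}\sum_{a<b\le s}|\Gamma_{l_bl_a}(Z^a)|\,1\{R_a\ge1/2\}\Big]\le\frac{Cs^2m}{\sqrt M}\le C\sqrt\varepsilon\to0 .
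$$

Suppose that $\mathcal A$ holds and that the random quantities in the last two displays are both at most $1/4$. Induction in (A.6) then shows that $R_i\ge1/2$ for every $i$. So $|\log R_s|$ is at most the sum of these two quantities, which tends to zero in probability. □
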